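# Metric Modal Logic under Global Assumptions: A Dichotomy for Polyhedral and Calibrated Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric modal logic is a quantitative logic for transition systems whose labels are points of a metric space. Gebhart, Schröder and Wild have shown that, over the non-expansive propositional base, its satisfiability problem is in PSPACE under compactness and computability assumptions on the label space. This is an instance of a general coalgebraic criterion, and they ask for a generic algorithm, ideally in EXPTIME, that also handles global assumptions (TBoxes). We show that their criterion does not even imply decidability under TBoxes, and that for metric modal logic the answer depends on the shape of the unit ball.

We consider finite-dimensional normed spaces in which the labels that formulas can name form a dense $\mathbb Q$-linear subspace. We assume that the norm is polyhedral or *calibrated*, meaning that its derivatives at named unit vectors span the dual space. If the space is, up to linear isometry, $\mathbb R^d$ with the maximum norm and rational names, then satisfiability under TBoxes is EXPTIME-complete. In all remaining cases it is $\Sigma^0_2$-hard, already for a fixed finite set of labels. In particular, for the $\ell_p$-norm on $\mathbb R^d$ with rational names, the problem is decidable exactly when $d=1$, $p=\infty$, or $(p,d)=(1,2)$. In the Euclidean plane it is $\Sigma^0_2$-complete, and five rational labels suffice.

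**Keywords:** Quantitative modal logics, metric transition systems, TBoxes, undecidability, complexity

## 1 Introduction

The labels of a transition system often stand for measurements such as positions, delays or sensor readings. One then wants to say that a transition carries *approximately* a given label. Metric transition systems [6] and their modal logics [7] provide for this by letting the truth degree of a diamond decrease with the distance between the requested label and the actual one.

Gebhart, Schröder and Wild [9] study this *metric modal logic* over the non-expansive propositional base, which consists of minimum, negation and shifts by rational constants. They prove that satisfiability is in PSPACE for every *polynomial-space bounded* coalgebraic logic. They apply this criterion to metric modal logic under three assumptions: closed balls are compact, distances between named labels are computable in polynomial space, and intersections of balls and their complements can be tested for emptiness in polynomial space. The Euclidean, Manhattan and maximum distances all qualify.

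Applications usually also involve *global assumptions*, collected in a TBox. For the basic instance of the framework, non-expansive fuzzy $\mathcal{ALC}$, reasoning under TBoxes is EXPTIME-complete [8]. The conclusion of [9] asks for a generic version of this result.

We show that no such version covers all polynomial-space bounded logics. Metric modal logic over the Euclidean plane with rational labels is a counterexample. Its TBox satisfiability problem is $\Sigma^0_2$-complete, so it does not even have a complete effective refutation calculus.

Our main result (Theorem 6.4) locates the boundary. It concerns finite-dimensional normed spaces whose named labels form a dense $\mathbb Q$-linear subspace, and whose norm is polyhedral or *calibrated*. The latter means that the norm has $d$ linearly independent derivatives at named unit vectors, where $d$ is the dimension. This holds for all $\ell_p$-norms with rational labels, and it can be arranged for any norm by adjoining $d$ vectors to the names. Among these spaces, exactly one in each dimension, up to isomorphism, has decidable TBox reasoning: $\mathbb R^d$ with the maximum norm and rational labels. There we obtain the hoped-for bound EXPTIME. The lower bound requires neither computability nor an algebraic description of the norm.

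The difficulty in the lower bound is that the logic offers no direct way to read a label. Two diamonds may have different witnesses, so a TBox can essentially only say that one ball is not covered by certain others. For curved norms, we obtain from such statements only an *approximate* multiplication by a constant, and a model may choose the errors in its own favour. However, the relative error tends to zero near a point where the balls touch in pairs. We therefore force a model to repeat a computation at smaller and smaller scales, until it can no longer deviate from it.

**Related Work.** Fuzzy description logics with TBoxes are undecidable over the Łukasiewicz base and many others [3, 5]. Those proofs use exact arithmetic supplied by the connectives. Our connectives are those of the decidable logic in [8], and our upper bound combines the rounding argument of that paper with type elimination [15]. Distance logics over the Euclidean plane can also be undecidable [11], but there the states themselves are points of the plane. Here, the semantics imposes no geometric relationship between the labels of different transitions.

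Our simulations adapt three known ideas. Counters are stored as powers of a constant in the theory of hybrid automata [10]. Unreliable computations are restarted with growing resources in work on lossy counter machines [12]. Irrational constants make timed automata undecidable [13]. Computation under vanishing perturbations is studied in [1].

**Organization.** We recall the logic in Section 2. Section 3 translates a class of register programs into TBoxes, and Section 4 gives two conditions under which these programs simulate counter machines. We establish the conditions geometrically in Section 5, with the Euclidean plane as a running example. Section 6 contains the upper bounds and the dichotomy, and Section 7 treats concrete label spaces. Proofs that are only sketched in the text are given in full in the appendix.

## 2 Metric Modal Logic

We fix a metric space $(L,d_L)$ of *labels* and a subset $P\subseteq L$ of *named* labels. The space is *proper* if its closed balls are compact.

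**Syntax.** Formulas are given by the grammar
$$\phi,\psi::=0\mid p\mid\neg\phi\mid\phi\ominus c\mid\phi\wedge\psi\mid\Diamond^c_\ell\,\phi ,$$
where $p$ is an atom, $c\in[0,1]\cap\mathbb Q$ and $\ell\in P$. Numbers are written in binary. We put $1=\neg0$, $\phi\vee\psi=\neg(\neg\phi\wedge\neg\psi)$ and $\phi\oplus c=\neg(\neg\phi\ominus c)$. We write $c$ for the formula $0\oplus c$.

**Semantics.** A *model* consists of a set $X$ of states, a valuation of the atoms in $[0,1]^X$, and a map $\xi\colon X\to[0,1]^{L\times X}$. The number $\xi(s)(m,s')$ is the degree of the transition from $s$ to $s'$ with label $m$. The model is *crisp* if all these degrees are $0$ or $1$.

The connectives $\neg$, $\ominus$ and $\wedge$ are interpreted by $1-a$, $a\ominus c=\max(0,a-c)$ and minimum, and
$$[\![\Diamond^c_\ell\phi]\!](s)=\sup_{m\in L,\ s'\in X}\min\big(\xi(s)(m,s'),\ [\![\phi]\!](s'),\ c\ominus d_L(\ell,m)\big).$$
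As in [9], there are two variants of the logic, over all models and over crisp models. All our results hold for both.

**Global assumptions.** A *sequent* $\Gamma$ is a finite set of literals $\phi\in I$, where $I\subseteq[0,1]$ is an interval with rational endpoints. It is *closed* if all its intervals are closed. Following [8], a *TBox* $\mathcal T$ is a finite set of inclusions $\phi\sqsubseteq\psi$. A model of $\mathcal T$ must satisfy $[\![\phi]\!]\le[\![\psi]\!]$ at all states, for each of these inclusions. *TBox satisfiability* asks, given $\mathcal T$ and $\Gamma$, whether some state in some model of $\mathcal T$ satisfies all literals of $\Gamma$.

**Normed label spaces.** We call a nonzero vector $v$ in a finite-dimensional real normed space *smooth* if the norm is differentiable at $v$. The derivative $g$ at $v$ is a linear functional with $g(v)=\|v\|$ and $|g(z)|\le\|z\|$ for all $z$. Smooth vectors are dense, since a finite convex function is differentiable on a dense set [16, Theorem 25.5].

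A norm is *polyhedral* if it is the maximum of finitely many linear functionals. In that case, it is linear near every smooth vector. The unit ball is a *parallelotope* if $\|z\|=\max_j|g_j(z)|$ for some basis $g_1,\dots,g_d$ of the dual space.

**Definition 2.1.** A *normed label space* $(L,P)$ consists of a real normed space $L$ of finite dimension $d\ge1$ and a dense $\mathbb Q$-linear subspace $P$. A *calibration* is a list of smooth unit vectors $v_1,\dots,v_d\in P$ at which the derivatives $g_1,\dots,g_d$ of the norm are linearly independent. The space is *calibrated* if it has a calibration.

**Example 2.2.** In the Euclidean plane with $P=\mathbb Q^2$, the standard basis is a calibration, and $g_1,g_2$ are the coordinate functions.

**Remark 2.3.** Every normed label space becomes calibrated after adjoining at most $d$ vectors to $P$. Indeed, if $z\ne0$ and $v$ is a smooth vector close to $z$, then the derivative at $v$ does not vanish on $z$. So the derivatives at smooth unit vectors span the dual space.

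## 3 Register Programs

We first isolate what we need from TBoxes. Throughout this section and the next, $L$ is proper and $A\subseteq P$ is finite and nonempty. Numerical variables range over $J=[0,\frac14]$.

**Definition 3.1.** A *unit constraint* is an inequality $\pm x\pm x'\le c$ or $\pm x\le c$ with $c\in\mathbb Q$. A *probe* over $A$ is a condition on variables $x_0,\dots,x_n$ of the form
$$\exists m\in L.\quad d_L(m,\ell_0)\le x_0\ \wedge\ \bigwedge_{j=1}^n d_L(m,\ell_j)\ge x_j ,$$
where $n\ge0$ and the labels $\ell_0,\dots,\ell_n\in A$ need not be distinct. A relation on $J$ is *$A$-definable* if it is obtained from unit constraints and probes over $A$ by conjunction, disjunction and existential quantification over $J$.

Thus a probe says that one closed ball is not covered by $n$ open balls.

**Definition 3.2.** A *register program* over $A$ has finitely many locations, one of them initial, and a tuple $\vec x$ of registers. It has finitely many edges between locations, each carrying the definition of an $A$-definable relation between the old values $\vec x$ and the new values $\vec x\,'$. A *run* starts in the initial location with arbitrary register values and follows edges whose relations it satisfies.

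**Lemma 3.3.** *Given a register program over $A$, a register $y$ and an interval $I\subseteq J$ with rational endpoints, one can compute a TBox $\mathcal T$ with labels from $A$ and a sequent $\Gamma=\{\phi\in[1,1],\ y\in I\}$ with the following properties.*

1. *If the program has an infinite run starting with $y\in I$, then $\Gamma$ is satisfied in a crisp model of $\mathcal T$ with one transition per state.*
2. *If $\Gamma$ is satisfied in any model of $\mathcal T$, then the program has such a run.*

*Proof (sketch).* Atoms hold the current edge and the old and new register values. A lower bound on $\Diamond^1_{\ell_0}$ produces a transition of high degree whose label is close to $\ell_0$. Upper bounds on other diamonds keep that label away from $\ell_1,\dots,\ell_n$ and pass the new register values to the target state. ∎

## 4 Simulating Counters

By a *machine* we mean a deterministic two-counter machine that has no halting instruction and in which some instructions are *marked*. An instruction either increments a counter, or tests it for zero and decrements it if it is positive. Both counters start at zero.

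It is $\Sigma^0_2$-hard to decide whether a machine takes only finitely many marked steps. Indeed, finiteness of computably enumerable sets is $\Sigma^0_2$-complete [17]. Since two-counter machines simulate Turing machines [14], a machine can enumerate such a set and take one marked step for each new element.

**Definition 4.1.** The set $A$ *supports counting* if from every machine $M$ one can compute a register program over $A$, with a distinguished register $y$, such that:

1. If $M$ takes finitely many marked steps, then some infinite run starts with $y>0$. If $M$ takes none, then some infinite run starts with $y=\frac14$.
2. If $M$ takes infinitely many marked steps, then no infinite run starts with $y>0$.

**Lemma 4.2.** *If $A$ supports counting, then TBox satisfiability with labels from $A$ is $\Sigma^0_2$-hard. For closed sequents it is $\Pi^0_1$-hard.*

*Proof.* For the first claim, apply Lemma 3.3 with $I=(0,\frac14]$. For the second, take $I=[\frac14,\frac14]$. Let $M$ simulate a given Turing machine by unmarked instructions and enter a marked loop if that machine halts. ∎

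Our first sufficient condition asks for multiplication by a constant, but only in the limit.

**Definition 4.3.** A relation $R\subseteq J^2$ is an *asymptotic scaling* with ratio $\kappa\in(0,1)$ if it has the following properties.

- **(S1)** For every sufficiently small $u>0$, there is $v\in(0,u)$ with $R(u,v)$.
- **(S2)** For every $\theta>1$, there is $\varepsilon>0$ such that $R(u,v)$ and $u,v\le\varepsilon$ imply $\kappa u/\theta\le v\le\kappa\theta u$.

Neither $\kappa$ nor the dependence of $\varepsilon$ on $\theta$ has to be computable.

**Lemma 4.4.** *If some asymptotic scaling $R$ is $A$-definable, then $A$ supports counting.*

*Proof.* Fix $\theta_0>1$ such that $\lambda=\kappa\theta_0<1$, and put $\mu=\kappa/\theta_0$. Choose a positive rational $b_0\in J$ so small that (S1) applies to all $u\in(0,b_0]$ and (S2) holds for $\theta_0$ with $\varepsilon=b_0$. Restrict $R$ to $[0,b_0]^2$. Then
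$$R(u,v)\quad\text{implies}\quad\mu u\le v\le\lambda u,\tag{1}$$
and there is a sequence $b_0>b_1>\dots>0$ with $R(b_n,b_{n+1})$ for all $n$. The program will mention only $b_0$ and the definition of $R$, both of which are independent of $M$.

*The program.* Besides $y$, we use a base $b$, counters $c_1,c_2$, a clock $t$ and a budget $a$. The locations are those of $M$ and a fresh initial one. Registers whose new value is not mentioned remain unchanged. There are three kinds of edges.

- The *start* edge enters the first location of $M$ and sets $b'=c_1'=c_2'=t'=b_0$ and $a'=y$.
- The *step* edges follow the instructions of $M$. For a counter $c\in\{c_1,c_2\}$, an increment requires $R(c,c')$, and the zero branch of a test requires $c=b$. The decrement branch requires
$$R(c',c)\ \wedge\ \exists v\,\big(R(b,v)\wedge c\le v\big).$$
 Every step edge also requires $R(t',t)$. If its instruction is marked, it further requires $R(a',a)$.
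- A *restart* edge leads from each location of $M$ to the first one. It requires $t=b_0$ and $R(b,b')$, and sets $c_1'=c_2'=t'=b'$ and $a'=y$.

The start and restart edges divide a run into *rounds*, numbered from $0$.

*Finitely many marked steps.* Suppose that $M$ takes $K$ marked steps in total. Start with $y=b_K$; if $K=0$, any value of $y$ will do. In round $n$, put $b=b_n$ and simulate exactly $n$ steps, representing the counter value $i$ by $b_{n+i}$. The clock passes through $b_n,\dots,b_0$, and the $k$-th marked step sets $a$ to $b_{K-k}$. After $n$ steps the restart edge is enabled. This gives an infinite run.

*Infinitely many marked steps.* Suppose that $M$ takes infinitely many marked steps and that some infinite run starts with $y>0$. By (1), each marked step multiplies $a$ by at least $1/\lambda$. So there is a number $K$ such that no round contains more than $K$ marked steps. Choose $N$ such that more than $K$ of the first $N$ steps of $M$ are marked.

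Again by (1), the base stays positive, and each step multiplies $t$ by at least $1/\lambda$. Hence every round is finite, and there are infinitely many rounds. Each restart multiplies the base by at most $\lambda$, so the base tends to $0$.

Choose $\theta>1$ with $\kappa\theta^{N+1}<1$, and take $\varepsilon$ as in (S2). Consider a round whose base satisfies
$$b\,\mu^{-N}<\min(\varepsilon,b_0).$$
During its first $N$ steps, the counters and the clock are at most $b\mu^{-N}$. So the round lasts at least $N$ steps, and (S2) applies to all counter operations and tests in these steps.

We claim that after $j\le N$ steps of this round, the program is in the same location as $M$, and that a counter with true value $i$ is represented by a number $c$ with
$$\theta^{-j}\kappa^i b\le c\le\theta^{j}\kappa^i b .$$
This holds for $j=0$. Assume it for some $j<N$.

- If $i\ge1$, then $c\le\kappa\theta^Nb<b$, so the zero branch is disabled.
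- If $i=0$, then $c\ge\theta^{-N}b>\kappa\theta b\ge v$ whenever $R(b,v)$, so the decrement branch is disabled.

The program therefore takes the correct branch. By (S2), an increment or decrement adds at most one factor $\theta$ to the error. This proves the claim. The round thus contains more than $K$ marked steps, a contradiction. ∎

The second sufficient condition will account for irrational labels.

**Lemma 4.5.** *Let $\delta$ be irrational, and let $h$ and $q>0$ be rational. If $\{(x,x+\delta)\mid h\le x\le h+q\}\subseteq J^2$ is $A$-definable, then $A$ supports counting.*

*Proof.* For $x,x'\in[0,q]$, let $R(x,x')$ mean that $x'\equiv x+\delta\pmod q$. This relation is $A$-definable: add $h$, translate by $\delta$, and subtract $h+kq$ for one of finitely many integers $k$.

Let $o_n\in[0,q)$ be the residue of $q/2+n\delta$. Then $o_0=q/2$, and $o_n$ is irrational for $n\ge1$. In particular, all $o_n$ lie in $(0,q)$. So $o_{n+1}$ is the only $R$-successor of $o_n$, and $o_n$ is the only $R$-predecessor of $o_{n+1}$.

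The program initializes registers $c_1,c_2,t,a$ to $o_0$ and a register $e$ to $q$. It then simulates $M$ without restarts and never changes $y$. Every step requires $R(t,t')$ and $e'=\min(e,|t'-o_0|)$. The latter condition is a positive Boolean combination of unit constraints. After $n$ steps we have $e>0$, and $e\le|o_i-o_0|$ for $1\le i\le n$.

We represent the counter value $i$ by $o_i$, and we increment and decrement by $R$ and its converse. The zero branch requires $c=o_0$, and the decrement branch requires $|c-o_0|\ge e$. Since the counters are at most $n$ after $n$ steps, exactly the correct branch is enabled.

A marked step additionally requires $R(a,a')$ and $|a'-o_0|\ge y$. Any finite number of these requirements can be met by choosing $y>0$ small. Infinitely many cannot, because the orbit of an irrational rotation returns arbitrarily close to its starting point. ∎

## 5 Defining Scalings and Translations

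We now work in a normed label space $(L,P)$. Suppose first that it has a calibration $v_1,\dots,v_d$ with derivatives $g_1,\dots,g_d$. The balls of radius $\frac18$ around $v_j/8$ and $-v_j/8$ touch at the origin. We enlarge one of them, shrink the other by the same amount, and look at what remains uncovered.

Let $w$ be a vector with $g_j(w)\in\{0,1\}$ for all $j$. For $0\le u\le\frac18$, define the *hole*
$$H_w(u)=\Big\{z\in L\ \Big|\ \big\|\tfrac18v_j+\sigma z\big\|\ge\tfrac18+\sigma u\,g_j(w)\ \text{ for all } j \text{ and } \sigma=\pm1\Big\}.$$
This is the complement of $2d$ open balls with centres $\pm v_j/8$. Their radii are among $\frac18$, $\frac18+u$ and $\frac18-u$, so they lie in $J$ and are definable from $u$ by unit constraints.

**Lemma 5.1.** *We have $uw\in H_w(u)$. Moreover, there is $\rho\in(0,\frac18]$, independent of $w$, such that*
$$\|z-uw\|=o(u)\qquad(u\to0)$$
*uniformly over all $z\in H_w(u)$ with $\|z\|\le\rho$. For $u=0$, the only such point is $z=0$.*

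*Proof.* The first claim follows from $\|\frac18v_j+\sigma uw\|\ge g_j(\frac18v_j+\sigma uw)$.

By differentiability, there is a nondecreasing function $\omega$ with $\omega(r)\to0$ for $r\to0$ such that
$$\big\|\tfrac18v_j+\sigma z\big\|\le\tfrac18+\sigma g_j(z)+\omega(\|z\|)\,\|z\|$$
for all $j$, $\sigma$ and $z$. For $z\in H_w(u)$, the two signs together give $|g_j(z-uw)|\le\omega(\|z\|)\|z\|$. Since the $g_j$ form a basis, there is a constant $C$, depending only on the calibration, such that
$$\|z-uw\|\le C\,\omega(\|z\|)\,\|z\|.\tag{2}$$
Choose $\rho\in(0,\frac18]$ with $C\omega(\rho)\le\frac12$. If $\|z\|\le\rho$, then (2) yields $\|z\|\le2u\|w\|$. Substituting this into (2) gives
$$\|z-uw\|\le2C\|w\|\,\omega(2u\|w\|)\,u,$$
as required. ∎

A hole thus fixes a label to first order. We obtain a scaling by measuring two families of holes from one further label.

**Theorem 5.2.** *Let $(L,P)$ be calibrated, and suppose that its unit ball is not a parallelotope. Then there is a set $A$ of $2d+1$ named labels, all of norm at most $\frac18$, such that some asymptotic scaling is $A$-definable.*

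*Proof.* *Choice of directions.* There is a smooth vector $v$ whose derivative $g$ is none of $\pm g_1,\dots,\pm g_d$. Otherwise, the identity $\|z\|=\max_j|g_j(z)|$ would hold for all smooth $z$, hence everywhere, and the unit ball would be a parallelotope.

Write $g=\sum_ja_jg_j$. All these functionals have dual norm $1$, so at least two coefficients are nonzero. After renumbering and replacing some $v_j$ by $-v_j$, we may assume $a_1,a_2>0$. Let $w$ and $w'$ be the vectors on which $(g_1,\dots,g_d)$ takes the values $(1,0,0,\dots,0)$ and $(1,1,0,\dots,0)$, respectively. Then $0<g(w)<g(w')$.

*Choice of the extra label.* Let $D(x;w)$ be the one-sided derivative of the norm at $x$ in direction $w$. By convexity, it exists and satisfies
$$\frac{\|x\|-\|x-rw\|}{r}\ \le\ D(x;w)\ \le\ \frac{\|x+rw\|-\|x\|}{r}\qquad(r>0).$$
Both bounds are continuous in $x$, and at $x=v$ both tend to $g(w)$ as $r\to0$. So $D(\cdot\,;w)$ is continuous at $v$, and likewise $D(\cdot\,;w')$. By density, there is $v_0\in P$ with
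$$0<\alpha:=D(v_0;w)<\alpha':=D(v_0;w').$$
Take $\rho$ from Lemma 5.1 and a positive rational $r_0\le\rho/2$. Multiplying $v_0$ by a positive rational changes neither $\alpha$ nor $\alpha'$, so we may assume $\|v_0\|<r_0$. Put
$$A=\{-v_0,\ \pm v_1/8,\dots,\pm v_d/8\},\qquad f(z)=\|z+v_0\|.$$

*The relation.* Let $M_w(u,r)$ state that $u\le\frac18$ and $r\le r_0$, and that

- some $z\in H_w(u)$ satisfies $f(z)\le r$, and
- some $z'\in H_w(u)$ satisfies $r\le f(z')\le r_0$.

Each of these two conditions contains just one upper bound on a distance, so each is a probe over $A$. Define $M_{w'}$ in the same way. Then the relation
$$R(u,u')\iff\exists r\,\big(M_w(u,r)\wedge M_{w'}(u',r)\big)$$
is $A$-definable.

*Property (S2).* Suppose that $M_w(u,r)$ holds. Its witnesses $z,z'$ have norm at most $2r_0\le\rho$, so they are within $o(u)$ of $uw$ by Lemma 5.1. Since $f$ is non-expansive and $f(z)\le r\le f(z')$, we get
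$$r=f(uw)+o(u)=\|v_0\|+\alpha u+o(u).$$
Likewise, $M_{w'}(u',r)$ implies $r=\|v_0\|+\alpha'u'+o(u')$. Hence, for every $\eta\in(0,\alpha)$, all sufficiently small pairs $(u,u')\in R$ satisfy
$$\frac{\alpha-\eta}{\alpha'+\eta}\,u\ \le\ u'\ \le\ \frac{\alpha+\eta}{\alpha'-\eta}\,u .$$
This is (S2) with $\kappa=\alpha/\alpha'$.

*Property (S1).* For small $u>0$, we have $f(0)<f(uw)<f(uw')<r_0$. By the intermediate value theorem, there is $u'\in(0,u)$ with $f(u'w')=f(uw)$. Let $r$ be this common value. Then $uw$ witnesses both probes in $M_w(u,r)$, and $u'w'$ witnesses both probes in $M_{w'}(u',r)$. So $R(u,u')$ holds. ∎

**Example 5.3.** In the Euclidean plane, we can take $\omega(r)=4r$, $C=\sqrt2$, $\rho=\frac1{12}$ and $r_0=\frac1{24}$. With $w=(1,0)$, $w'=(1,1)$ and $v_0=(\frac1{100},\frac1{100})$, we get $\alpha=1/\sqrt2$ and $\alpha'=\sqrt2$. So the five labels
$$(\pm\tfrac18,0),\qquad(0,\pm\tfrac18),\qquad(-\tfrac1{100},-\tfrac1{100})$$
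define an asymptotic scaling with ratio $\frac12$.

Where the norm is linear, probes give exact relations. The next result does not need a calibration.

**Lemma 5.4.** *Suppose that the norm is linear near some $v\in P$ and that $\|v\|$ is irrational. Then some finite $A\subseteq P$ supports counting.*

*Proof.* After rational scaling, we may assume $\delta=\|v\|<\frac1{16}$. By linearity near $v$ and $2v$, there is $\rho\in(0,1)$ such that
$$\|z+2v\|=\|z+v\|+\delta\qquad\text{whenever }\|z\|<\rho.\tag{3}$$
Cover the compact shell $\{z\mid\rho\le\|z\|\le1\}$ by finitely many open balls that meet it and have named centres and rational radii at most $\rho/4$. Let $U$ be the complement of their union. Then $U$ contains all $z$ with $\|z\|<\rho/2$, and every $z\in U$ with $\|z\|\le1$ satisfies $\|z\|<\rho$.

Let $A$ consist of the centres of these balls and the labels $-v$ and $-2v$. Consider the following two probes on $x,x'\in J$:

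- some $z\in U$ satisfies $\|z+v\|\le x$ and $\|z+2v\|\ge x'$;
- some $z\in U$ satisfies $\|z+2v\|\le x'$ and $\|z+v\|\ge x$.

Their witnesses have norm at most $1$. By (3), the two probes together imply $x'=x+\delta$. Conversely, if $x'=x+\delta$ and $|x-\delta|<\min(\delta,\rho/2)$, then $z=(x-\delta)v/\delta$ witnesses both. Restricting $x$ to a small rational interval around $\delta$, we can apply Lemma 4.5. ∎

## 6 Upper Bounds and the Dichotomy

For the upper bounds, let $L=\mathbb R^d$ with some norm, and let $P=\mathbb Q^d$. Fix $\mathcal T$ and $\Gamma$, and let $\Phi$ be the set of their subformulas. Choose an integer $K$ such that the box $B=[-K,K]^d$ contains the closed unit balls around all labels occurring in $\Phi$.

A *type* is a map $\tau\colon\Phi\to[0,1]$ that respects $0$, the propositional connectives and the inclusions of $\mathcal T$. A *move* is a triple $(r,m,\tau')$ consisting of a degree $r\in[0,1]$, a label $m\in B$ and a type $\tau'$. In the crisp variant, we require $r=1$. The *contribution* of the move to a formula $\Diamond^c_\ell\phi\in\Phi$ is
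$$\min\big(r,\ \tau'(\phi),\ c\ominus\|\ell-m\|\big).$$
The move is a *witness* for a modal formula $\psi$ at $\tau$ if it contributes exactly $\tau(\psi)$ to $\psi$, and at most $\tau(\chi)$ to every modal formula $\chi\in\Phi$.

For a set $S$ of types, let $W(S)$ consist of those $\tau\in S$ at which every modal formula with positive value has a witness $(r,m,\tau')$ with $\tau'\in S$.

**Lemma 6.1.** *The sequent $\Gamma$ is satisfiable under $\mathcal T$ iff some set $S$ with $W(S)=S$ contains a type satisfying $\Gamma$. In that case, there is a model with state set $S$ and finitely many transitions per state.*

*Proof (sketch).* Given $S$, use witnesses as transitions. Given a model, take the closure of the set of realized types; compactness turns suprema into maxima. ∎

**Theorem 6.2.** *Over $(\mathbb R^d,\mathbb Q^d)$ with the maximum norm, TBox satisfiability is EXPTIME-complete for every $d\ge1$, and satisfiable instances have finite models. The upper bound also holds if $d$ is given in unary as part of the input.*

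*Proof.* Let $Q$ be a common denominator of all constants, interval endpoints and label coordinates in the input. Define $\pi\colon\mathbb R\to\frac1{2Q}\mathbb Z$ to fix the multiples of $1/Q$ and to send every other number to the midpoint of the two neighbouring multiples.

The map $\pi$ is monotone and odd, and it commutes with addition of $1/Q$. It therefore commutes with minimum, maximum, absolute value and all connectives in the input. It also preserves the intervals in $\Gamma$. Applying $\pi$ coordinatewise, we have
$$\pi\big(\|\ell-m\|_\infty\big)=\|\ell-\pi(m)\|_\infty$$
for every label $\ell$ in the input. So $\pi$ maps types to types and witnesses to witnesses. In Lemma 6.1 we may thus restrict types, degrees and labels to the grid $\frac1{2Q}\mathbb Z$.

There are exponentially many types and moves on this grid. Starting from all grid types, we repeatedly remove those that lack a required witness among the grid moves into the remaining types. We accept if some type satisfying $\Gamma$ survives. This takes exponential time and yields a finite model.

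For hardness, recall that concept satisfiability in classical $\mathcal{ALC}$ under TBoxes is EXPTIME-hard with a single role [2]. Read the existential restriction as $\Diamond^1_0$, add $\psi\wedge\neg\psi\sqsubseteq0$ for every subformula $\psi$, and require the given concept to have value $1$. A classical model yields a model in which all transitions are labelled $0$. Conversely, the added inclusions make all subformulas two-valued. Keeping the transitions that have positive degree and a label of norm less than $1$ then gives a classical model. ∎

**Proposition 6.3.** *Over $(\mathbb R^d,\mathbb Q^d)$ with a computable norm, TBox satisfiability is in $\Sigma^0_2$. For closed sequents it is in $\Pi^0_1$.*

*Proof (sketch).* The iterates of $W$ are effectively closed subsets of a cube, and their intersection is the greatest fixed point of $W$. Strict bounds cost one additional existential quantifier. ∎

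We can now prove the main result.

**Theorem 6.4.** *Let $(L,P)$ be a normed label space of dimension $d$ that is polyhedral or calibrated.*

1. *If there is a linear isometry from $L$ onto $(\mathbb R^d,\|\cdot\|_\infty)$ that maps $P$ onto $\mathbb Q^d$, then TBox satisfiability is EXPTIME-complete, with labels written in these coordinates.*
2. *Otherwise, there is a finite set $A\subseteq P$ such that TBox satisfiability with labels from $A$ is $\Sigma^0_2$-hard, and $\Pi^0_1$-hard for closed sequents.*

*If $L=\mathbb R^d$, $P=\mathbb Q^d$ and the norm is computable, then the problems in the second case are complete for the respective classes.*

*Proof.* The first case is Theorem 6.2, and the last claim follows from Proposition 6.3. By Lemma 4.2, it remains to show that if no finite set of named labels supports counting, then we are in the first case. So assume that there is no such set.

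If the space is calibrated, then its unit ball is a parallelotope by Theorem 5.2 and Lemma 4.4. Under either hypothesis, the norm is therefore polyhedral. By Lemma 5.4, all smooth named vectors have rational norm.

Let $g$ be a functional that defines a facet of the unit ball. The norm equals $g$ on a nonempty open cone, which contains some $v\in P$. For every $x\in P$ and every small rational $\varepsilon>0$, both $g(v)$ and $g(v+\varepsilon x)$ are norms of smooth named vectors. Hence $g(x)$ is rational. Moreover, $v/\|v\|$ is a smooth named unit vector with derivative $g$.

The facet functionals span the dual space, so $(L,P)$ is calibrated. As above, its unit ball is then a parallelotope. Thus $\|z\|=\max_j|g_j(z)|$ for $d$ facet functionals $g_j$, all of which are rational on $P$. The isometry $(g_1,\dots,g_d)$ maps $P$ onto a dense $\mathbb Q$-linear subspace of $\mathbb Q^d$, which must be $\mathbb Q^d$ itself. ∎

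## 7 Case Studies

**The $\ell_p$-norms.** For the standard norms, the hypothesis of Theorem 6.4 is always met.

**Corollary 7.1.** *Let $d\ge1$ and $1\le p\le\infty$. Over $(\mathbb R^d,\mathbb Q^d)$ with the $\ell_p$-norm, TBox satisfiability is EXPTIME-complete if $d=1$, $p=\infty$, or $(p,d)=(1,2)$. In all other cases it is $\Sigma^0_2$-hard with $2d+1$ fixed labels, and $\Sigma^0_2$-complete if $p$ is computable.*

*Proof.* For $d=1$ or $p=\infty$, the norm is the maximum norm. For $(p,d)=(1,2)$, use the isometry $(x,y)\mapsto(x+y,x-y)$.

For $1<p<\infty$ and $d\ge2$, the standard basis is a calibration, and the unit ball is strictly convex. For $p=1$ and $d\ge3$, any $d$ independent vectors of the form $(\pm1,\dots,\pm1)/d$ form a calibration, and the unit ball has $2^d>2d$ facets. In neither case is the ball a parallelotope. Now apply Theorem 5.2, Lemmas 4.4 and 4.2, and Proposition 6.3. ∎

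For the Euclidean plane and for the $\ell_1$-norm on $\mathbb R^3$, the ball-intersection test required in [9] reduces to the existential theory of the reals, which is in PSPACE [4]. By [9, Section 6], the corresponding logics are polynomial-space bounded over models with finitely many transitions per state. By Lemma 3.3, our lower bounds apply to these models as well. Hence *polynomial-space boundedness does not imply decidability under TBoxes*.

**Distributions as labels.** Take as labels the probability distributions on three outcomes, with total variation distance and rational names. After moving the uniform distribution to the origin, this space is a subset of the plane $\{z\in\mathbb R^3\mid z_1+z_2+z_3=0\}$ with the maximum norm. It contains the ball of radius $\frac13$ in that plane.

The plane is calibrated and its unit ball is a hexagon, so Theorem 5.2 applies. All labels and probe witnesses in that construction can be taken to have norm at most $\frac18$. Thus the models built from runs are models over the distributions. Conversely, every model over the distributions is a model over the plane. TBox satisfiability is therefore $\Sigma^0_2$-hard for this compact label space. Since the space embeds isometrically into $(\mathbb R^3,\|\cdot\|_\infty)$, decidability is not inherited by subspaces.

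**Label spaces that are not proper.** Finally, the properness assumption in [9] cannot simply be dropped, even without TBoxes. Take a named label $\ell_M$ for every Turing machine $M$. Add an unnamed label $(M,n)$ whenever $n\ge2$ and $M$ does not halt within $n$ steps on empty input. Put $d_L(\ell_M,(M,n))=\frac12+2^{-n}$, and let all other distances between distinct labels be $1$. This is a complete bounded metric space.

The ball-intersection test runs in polynomial time. An instance prescribes an interval of distances from each of finitely many centres $\ell_M$. It suffices to try the centres themselves, a point at distance $1$ from all of them, and, for each centre, the label $(M,n)$ with the least $n$ permitted by its interval. This $n$ is linearly bounded in the size of the instance, so we can check whether that label exists.

However, the sequent
$$\big\{\Diamond^{1/2}_{\ell_M}1\in[0,0],\ \ \Diamond^1_{\ell_M}1\in[\tfrac12,1]\big\}$$
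excludes the label $\ell_M$ and requires labels whose distances from $\ell_M$ approach $\frac12$. It is satisfiable iff $M$ never halts. So over arbitrarily branching models, satisfiability is $\Pi^0_1$-hard at modal depth one.

## 8 Conclusions and Future Work

We have classified TBox reasoning in metric modal logic over polyhedral and calibrated normed label spaces. The EXPTIME bound known for non-expansive fuzzy $\mathcal{ALC}$ extends to the maximum norm with rational labels. Every space in this class that is not isomorphic to one of these gives a $\Sigma^0_2$-hard problem. A generic algorithm for global assumptions must therefore use more than polynomial-space boundedness. Compatibility with rounding, as in Theorem 6.2, is a natural candidate for an additional condition.

We leave open the norms that are neither polyhedral nor calibrated, such as $\sqrt{3x^2+3y^2}$ with rational labels. Our construction needs named balls of rational radius that touch at a smooth point, and we do not know whether decidability is possible in their absence. We also leave open finite satisfiability under TBoxes over the Euclidean plane, since the simulation in Lemma 4.4 relies on infinitely many scales.

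## A Appendix: Omitted Proofs

**Proof of Lemma 3.3.** *Normal form.* We first arrange that every edge carries a conjunction of unit constraints together with exactly one probe on the old register values.

Write each edge relation as a disjunction of existentially quantified conjunctions, and replace each disjunct by a path of edges. The first edge loads arbitrary values into auxiliary registers, which stand for the quantified variables and the new values. The following edges test one conjunct each and preserve all registers. The last edge copies the new values into place. Edges without a probe receive one with $n=0$, which is always witnessed by its own centre. These changes preserve the existence of infinite runs with a given initial value of $y$.

*The TBox.* We use atoms $x,x'$ for every register $x$, and an atom $p_e$ for every edge $e$. For a location $q$, let $\mathrm{out}_q$ be the disjunction of the $p_e$ over all edges leaving $q$; the empty disjunction is $0$. The TBox contains
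$$p_e\wedge\neg p_e\sqsubseteq0,\qquad x\vee x'\sqsubseteq\tfrac14$$
for all $e$ and $x$. So the $p_e$ are two-valued, and the register atoms take values in $J$. For a register atom $x$, the formula $\bar x=\neg x\ominus\frac34$ has value $\frac14-x$.

Every unit constraint can be rewritten as $\phi\le\psi+c$, where each of $\phi,\psi$ is $0$, a register atom or a barred register atom. As all values lie in $J$, we may assume $|c|\le1$. For each such constraint on an edge $e$, we add
$$p_e\wedge(\phi\ominus c)\sqsubseteq\psi\quad\text{if }c\ge0,\qquad p_e\wedge(\phi\oplus|c|)\sqsubseteq\psi\quad\text{if }c<0.$$

Let $e$ lead to $q$, and let its probe have labels $\ell_0,\dots,\ell_n$ and registers $x_0,\dots,x_n$. Writing $\Diamond$ for $\Diamond^1_{\ell_0}$, we add
$$p_e\wedge\neg x_0\sqsubseteq\Diamond\,\mathrm{out}_q,\tag{4}$$
$$p_e\wedge\Diamond^{1/4}_{\ell_j}1\sqsubseteq\bar x_j\qquad(1\le j\le n),\tag{5}$$
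$$p_e\wedge\Diamond x\sqsubseteq x',\qquad p_e\wedge\Diamond\bar x\sqsubseteq\overline{x'}\qquad(x\text{ a register}).\tag{6}$$
Finally, put $\Gamma=\{\mathrm{out}_{q_0}\in[1,1],\ y\in I\}$, where $q_0$ is the initial location.

*From runs to models.* Given an infinite run, take $\mathbb N$ as the set of states. At state $i$, the atoms record the $i$-th edge of the run and its old and new register values. The only transition from $i$ has degree $1$, leads to $i+1$, and is labelled with a witness of the probe on that edge. Inclusions (4) and (5) hold by the choice of this label. Inclusions (6) hold because the new values at $i$ are the old values at $i+1$. The remaining inclusions are immediate, and state $0$ satisfies $\Gamma$.

*From models to runs.* Let $s$ be a state with $p_e(s)=1$ in a model of $\mathcal T$. The unit constraints of $e$ hold at $s$. By (4), for every $\varepsilon\in(0,\frac14)$ there are $m\in L$ and a state $s'$ with
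$$\min\big(\xi(s)(m,s'),\ [\![\mathrm{out}_q]\!](s'),\ 1\ominus d_L(\ell_0,m)\big)>1-x_0(s)-\varepsilon>\tfrac12 .$$
In particular, $d_L(\ell_0,m)<x_0(s)+\varepsilon$. Since the degree of the transition exceeds $\frac14$, inclusion (5) gives $\frac14\ominus d_L(\ell_j,m)\le\frac14-x_j(s)$, that is, $d_L(\ell_j,m)\ge x_j(s)$. Letting $\varepsilon\to0$ and using properness, we obtain a label that witnesses the probe of $e$.

Now fix one such pair $(m,s')$. Both its degree and $1\ominus d_L(\ell_0,m)$ exceed $\frac14$. So (6) gives
$$x(s')\le x'(s)\qquad\text{and}\qquad\tfrac14-x(s')\le\tfrac14-x'(s),$$
whence $x(s')=x'(s)$ for every register $x$. Also, $[\![\mathrm{out}_q]\!](s')>0$, so $p_{e'}(s')=1$ for some edge $e'$ leaving $q$. Starting from a state that satisfies $\Gamma$ and iterating, we obtain an infinite run that starts with $y\in I$. ∎

**Proof of Lemma 6.1.** Suppose that $W(S)=S$. Take $S$ as the set of states, and let each type prescribe the values of its atoms. For each $\tau\in S$ and each modal formula with positive value at $\tau$, choose a witness $(r,m,\tau')$ with $\tau'\in S$. Make it a transition from $\tau$ to $\tau'$ with label $m$ and degree $r$. If several chosen witnesses have the same label and target, use the largest degree. Induction on $\phi\in\Phi$ gives $[\![\phi]\!](\tau)=\tau(\phi)$. So this is a model of $\mathcal T$ that realizes all types in $S$.

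Conversely, take a model of $\mathcal T$ in which $\Gamma$ is satisfied. Let $S$ be the closure in $[0,1]^\Phi$ of the set of types realized at its states. The conditions defining types are closed, so $S$ is a compact set of types.

Let $\tau\in S$ be the limit of the types of states $s_k$, and let $\psi$ be a modal formula with $\tau(\psi)>0$. Choose transitions from the $s_k$ whose contributions to $\psi$ tend to $\tau(\psi)$. For large $k$ these contributions are positive. So the labels lie in $B$, and in the crisp variant the degrees are $1$. Pass to a subsequence along which degrees, labels and target types converge.

The limit is a move into $S$. By continuity, it contributes exactly $\tau(\psi)$ to $\psi$ and at most $\tau(\chi)$ to every modal formula $\chi\in\Phi$. It is thus a witness, and $W(S)=S$. ∎

**Proof of Proposition 6.3.** Call a subset of a rational box *effectively closed* if its complement is the union of a computably enumerable family of relatively open rational boxes. We use the following standard facts, all of which hold uniformly [18].

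- Non-strict inequalities between computable functions define effectively closed sets.
- Effectively closed sets are closed under finite unions, computable intersections and projections.
- Emptiness of an effectively closed set is semidecidable.

Let $S_0$ be the set of all types, and put $S_{k+1}=W(S_k)$. A type lies in $S_{k+1}$ iff it lies in $S_k$ and, for each modal formula, either assigns it the value $0$ or has a witness into $S_k$. By the facts above, the $S_k$ are effectively closed uniformly in $k$ and the input. So is $S_\infty=\bigcap_kS_k$.

Let $\tau\in S_\infty$, and let $\psi$ be a modal formula with $\tau(\psi)>0$. The witnesses for $\psi$ at $\tau$ that lead into $S_k$ form a decreasing sequence of nonempty compact sets, so some witness leads into $S_\infty$. Hence $W(S_\infty)=S_\infty$. By monotonicity of $W$, the set $S_\infty$ contains every fixed point of $W$.

By Lemma 6.1, a closed sequent is therefore unsatisfiable iff the effectively closed set of types in $S_\infty$ that satisfy it is empty. This is semidecidable, so satisfiability of closed sequents is in $\Pi^0_1$. An arbitrary sequent is satisfiable iff its intervals can be replaced by closed rational subintervals so that the result is satisfiable. This is a $\Sigma^0_2$ condition. ∎
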